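\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lh}{L^{\mathrm{hid}}}

\title{Social Network Dynamic Operators\\ with Hidden Agents and Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of threshold diffusion and similarity-driven link formation usually presuppose a complete list of the agents and of their features. We ask which laws govern the monotonic diffusion, network and synchronous updates of Baccini and Christoff when finitely many further agents and features may be hidden from view. First, for every similarity threshold $\frac12\le\omega<1$ and every influenceability threshold $0<\tau<1$, we characterise exactly how the observed part of a model can respond to sequences of updates. Second, we give a logic that mentions no threshold, is sound for all thresholds, and is complete precisely for those in this range. Below $\frac12$, distinct similarity thresholds have distinct validities. Third, we show that in this logic the synchronous operator is not definable from the asynchronous ones, and that each further nesting of it adds expressive power.
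\end{abstract}

\section{Introduction}

An observer of a social network typically misses two things. Some agents are out of sight: the pupils in a classroom are also influenced by their families. Some features are out of sight too: two pupils may become friends over an interest that no one has recorded. Hidden agents affect which features the observed agents adopt, and hidden features affect which links they form. The observer sees the effects of both without seeing their causes.

Adoption and link formation are commonly modelled by thresholds. An agent adopts a feature once a proportion $\tau$ of its influencers have it \cite{granovetter,baltag}, and two agents connect once they agree on a proportion $\omega$ of the features \cite{friends}. There are logics in which these changes take turns \cite{interplay}, and logics in which they can also be simultaneous \cite{bcv22,bc,bcv24}. We work with the monotonic framework of Baccini and Christoff \cite{bc}, which has a diffusion operator $\triangle$, a network operator $\square$ and a synchronous operator $\bigcirc$. They show that on some models no sequence of $\triangle$ and $\square$ has the effect of $\bigcirc$, and they characterise the models on which one does. Further irreplaceability results are given in \cite{bcv24}.

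These logics are axiomatised by reduction axioms, which run through all agents or all features and depend on the thresholds. This makes every dynamic operator eliminable, and is the reason why \cite{bc} sets questions of expressivity aside. Our observer, however, cannot use such axioms. The closest work that we know of in the observer's direction concerns diffusion on a fixed network. Azimipour and Naumov \cite{lighthouse} axiomatise influence between groups when the thresholds are unknown. Naumov and Tao \cite{marketing} prove a completeness theorem by adding auxiliary agents to those named in a formula, an idea that we also use. Neither work treats link formation. Our project is also analogous to that of Holliday, Hoshi and Icard \cite{uniform}, who axiomatise the substitution-closed core of public announcement logic. That latent traits confound inferences about social influence is well known in statistics \cite{shalizi}.

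In this paper, we answer a question that, as far as we know, has not been raised: \emph{how can the observed part of a network respond to sequences of $\triangle$, $\square$ and $\bigcirc$?} The hidden part cannot simply be scripted to produce a desired response. It obeys the same two thresholds as the observed part, it never loses a feature or a link, and one finite initial configuration has to serve for all sequences of updates. We show that, for $\frac12\le\omega<1$ and $\tau<1$, it can nevertheless produce every response that satisfies twelve simple laws and a boundedness condition.

Section~\ref{sec:logic} presents the laws and the resulting logic, which is complete exactly for this range of thresholds (Theorem~\ref{thm:complete}). Section~\ref{sec:real} characterises the observable behaviours in this range (Theorem~\ref{thm:real}). Section~\ref{sec:cons} derives the completeness theorem and compares the expressive power of all fragments obtained by omitting operators (Theorem~\ref{thm:expr}).

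\section{Logic of partially observed network changes}\label{sec:logic}

The syntax, models and updates are those of \cite{bc}, except that the sets of agents and features are not fixed in advance. They are drawn from two countably infinite supplies of names.

\begin{definition}[Syntax]
Let $D=\{\triangle,\square,\bigcirc\}$. Formulas are given by
\[\varphi::=N_{ab}\mid f_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid d\varphi,\]
where $a,b$ are agents, $f$ is a feature and $d\in D$. We write $\Phi(\A,\F)$ for the set of atoms with agents in $\A$ and features in $\F$, and $D^*$ for the set of finite, possibly empty, sequences of operators.
\end{definition}

\begin{definition}[Models and updates]
A model over non-empty finite sets $\A$ and $\F$ is a tuple $M=\langle\mathcal N,\mathcal V,\omega,\tau\rangle$ with $\mathcal N\subseteq\A\times\A$, $\mathcal V:\A\to\mathcal P(\F)$, and rational thresholds $0\le\omega\le1$ and $0<\tau\le1$. Agent $b$ \emph{influences} $a$ if $(b,a)\in\mathcal N$. Two agents \emph{agree} on a feature if both or neither have it. They are \emph{similar} if they agree on at least $\omega|\F|$ features.
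\begin{itemize}
\item In $M_\triangle$, each agent with at least one influencer acquires every feature held by a proportion at least $\tau$ of its influencers.
\item In $M_\square$, all pairs of similar agents are added to $\mathcal N$.
\item In $M_\bigcirc$, both changes are made, each being computed from $M$.
\end{itemize}
For $s\in D^*$, the model $M_s$ results from applying $s$ from left to right. We put $M\models N_{ab}$ iff $(a,b)\in\mathcal N$, $M\models f_a$ iff $f\in\mathcal V(a)$, and $M\models d\varphi$ iff $M_d\models\varphi$, with the usual Boolean clauses.
\end{definition}

We write $C^{\omega\tau}$ for the class of models with thresholds $\omega,\tau$, over any finite sets. A formula is \emph{valid} on a class if it is true in every model of the class that contains \emph{at least} the agents and features it mentions. We now define what an observer can see.

\begin{definition}[Behaviour]
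A behaviour over non-empty finite sets $\A,\F$ is a map $\beta:D^*\to\mathcal P(\Phi(\A,\F))$. An atom holds at $s$ if it belongs to $\beta(s)$, the formula $d\varphi$ holds at $s$ if $\varphi$ holds at $sd$, and the connectives are classical. A model $M$ over $\A'\supseteq\A$ and $\F'\supseteq\F$ \emph{realises} $\beta$ if, for all $s\in D^*$,
\[\beta(s)=\{\alpha\in\Phi(\A,\F):M_s\models\alpha\}.\]
\end{definition}

\begin{table}[ht]
\centering
\begin{tabular}{ll|ll}
F1 & $f_a\to\triangle f_a$ & N1 & $N_{ab}\to\square N_{ab}$\\
F2 & $\square f_a\leftrightarrow f_a$ & N2 & $\triangle N_{ab}\leftrightarrow N_{ab}$\\
F3 & $\bigcirc f_a\leftrightarrow\triangle f_a$ & N3 & $\bigcirc N_{ab}\leftrightarrow\square N_{ab}$\\
F4 & $\square\triangle^jf_a\to\bigcirc\triangle^jf_a\quad(j\ge0)$ & N4 & $\bigcirc\square N_{ab}\leftrightarrow(\square N_{ab}\vee\triangle\square N_{ab})$\\
S1 & $\square\square\varphi\leftrightarrow\square\varphi$ & N5 & $\square N_{aa}$\\
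S2 & $\square{\bigcirc}\varphi\leftrightarrow\square\triangle\varphi$ & N6 & $(\neg N_{ab}\wedge\square N_{ab})\to\square N_{ba}$
\end{tabular}
\caption{Laws for features (F), links (N) and sequences (S).}\label{tab}
\end{table}

Several laws in Table~\ref{tab} are among the axioms and observations of \cite{bc}. The laws F4 and N4 go further, by relating synchronous and asynchronous updates across more than one step.

\begin{definition}[Lawful and bounded behaviours]
A behaviour $\beta$ is \emph{lawful} if all instances of the laws in its vocabulary hold at every sequence. Write $s\sim t$ if $\beta(su)=\beta(tu)$ for all $u\in D^*$. A sequence $s$ is \emph{idle} if $s\triangle\sim s$ and $s{\bigcirc}\sim s\square$. The behaviour is \emph{bounded} if there is an $n$ such that every sequence has at most $n$ prefixes of the form $s\triangle$ or $s\bigcirc$ with $s$ not idle.
\end{definition}

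Boundedness says that there is a limit on how many times diffusion can make an observable difference.

\begin{lemma}\label{lem:sound}
Every behaviour realised by a model is lawful and bounded.
\end{lemma}

\begin{proof}
F1--F3 and N1--N3 are immediate from the updates. N5 and N6 hold because similarity is reflexive and symmetric. After $\square$ all similar agents are linked, which gives S1 and S2. For N4, the sequence $\bigcirc\square$ links the pairs that are similar in $M$ and the pairs that are similar in $M_\triangle$. For F4, the models $M_\square$ and $M_\bigcirc$ have the same network, and the valuation of the first is pointwise included in that of the second. Diffusion on a fixed network preserves such inclusions.

If $M_{s\triangle}=M_s$, then $M_{s\bigcirc}=M_{s\square}$, so $s$ is idle. Hence each $\triangle$ or $\bigcirc$ that follows a non-idle prefix makes some agent adopt a feature. In a model over $\A',\F'$, this happens at most $|\A'||\F'|$ times.
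\end{proof}

\begin{definition}[Logic $\Lh$]
The axioms of $\Lh$ are the propositional tautologies, the laws of Table~\ref{tab}, and, for each $d\in D$, the formulas $d\neg\varphi\leftrightarrow\neg d\varphi$ and $d(\varphi\wedge\psi)\leftrightarrow(d\varphi\wedge d\psi)$. Its rules are modus ponens and necessitation: from $\varphi$ infer $d\varphi$.
\end{definition}

\begin{theorem}\label{thm:complete}
$\Lh$ is sound for every class $C^{\omega\tau}$. It is complete for $C^{\omega\tau}$ if and only if $\frac12\le\omega<1$ and $\tau<1$. In particular, it is sound and complete for the class of all models.
\end{theorem}

We prove this in Section~\ref{sec:cons}, using the converse of Lemma~\ref{lem:sound} that we establish next.

\section{Realisability of lawful behaviours}\label{sec:real}

The construction has three stages. We first encode a behaviour as a finite \emph{plan}, which says when each feature is held and when each pair is similar. We then add agents and features until every part of the plan follows a threshold rule of its own. Finally, we replace these individual thresholds by the common values $\omega$ and $\tau$. Throughout, $[P]$ is $1$ if $P$ holds and $0$ otherwise.

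We begin by running the updates symbolically. A \emph{node} is a formal term: either the root $e$, or $y*x$ for a node $x$ and a finite set of nodes $y$. The \emph{parent} of $y*x$ is $x$, which determines ancestors and depth, with $e$ at depth $0$. A node stands for a valuation. A set $y$, called a \emph{record}, lists the valuations at which links have been updated, and so stands for a network. The node $y*x$ stands for the result of diffusing $x$ on that network.

\begin{definition}[Skeleton]
Given a set $H$ of pairs $(y,x)$, let $\delta(y,x)=x$ if $(y,x)\in H$, and $\delta(y,x)=y*x$ otherwise. Put
\begin{gather*}
(y,x)\triangle=(y,\delta(y,x)),\qquad (y,x)\square=(y\cup\{x\},x),\\
(y,x){\bigcirc}=(y\cup\{x\},\delta(y,x)).
\end{gather*}
The skeleton $\Sigma_H$ consists of the pairs reachable from $(\emptyset,e)$, called its \emph{states}. We write $X$ for the set of nodes of its states. The \emph{free} skeleton is $\Sigma_\emptyset$.
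\end{definition}

By induction, in every state $(y,x)$ each member of $y$ is $x$ or an ancestor of $x$. Also, every state of $\Sigma_H$ is a state of the free skeleton, since on $H$ the operator $\triangle$ does nothing and $\bigcirc$ acts as $\square$.

For the record $y$ of a state, the \emph{block} $B_y$ is the set of all $x$ such that $(y,x)$ is a state. Suppose that $y\ne\emptyset$. Let $z$ be its deepest member and let $y^-=y\setminus\{z\}$. The record $y$ can be entered only from the state $(y^-,z)$, by $\square$ or by $\bigcirc$. While the record remains $y$, the node can change only by $\delta(y,\cdot)$. Hence $B_y$ consists of two chains:
\[p_0=z,\qquad q_0=\delta(y^-,z),\qquad p_{j+1}=\delta(y,p_j),\qquad q_{j+1}=\delta(y,q_j).\]
The same description applies to $B_\emptyset$, with $p_0=q_0=e$.

\begin{definition}[Closed set]
The \emph{arrows} of $B_y$ are $p_j\to p_{j+1}$, $q_j\to q_{j+1}$ and $p_j\to q_j$, for $j\ge0$. A set $U\subseteq X$ is \emph{closed} if, for every arrow $x\to x'$ of every block, $x\in U$ implies $x'\in U$.
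\end{definition}

Each node $y*x\in X$ receives an arrow from its parent, in $B_y$. So a closed set that contains an ancestor of a node contains that node, which gives the following.

\begin{observation}\label{obs:record}
If $U$ is closed and $(y,x)$ is a state with $x\notin U$, then $y\cap U=\emptyset$.
\end{observation}

\begin{definition}[Plan]
A plan over $\A,\F$ on a skeleton consists of a set of initial links $\mathcal N\subseteq\A\times\A$ and the following \emph{entries}:
\begin{itemize}
\item a closed set $U_{af}\subseteq X$ for all $a\in\A$ and $f\in\F$;
\item a set $S_{ab}=S_{ba}\subseteq X$ for all $a,b\in\A$, with $S_{aa}=X$.
\end{itemize}
At a state $(y,x)$, the atom $f_a$ holds iff $x\in U_{af}$, and $N_{ab}$ holds iff $(a,b)\in\mathcal N$ or $y\cap S_{ab}\ne\emptyset$. The plan \emph{generates} the behaviour that assigns to $s$ the atoms holding at $(\emptyset,e)s$.
\end{definition}

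Call a sequence \emph{reduced} if neither $\square\square$ nor $\square\bigcirc$ occurs in it. Every sequence can be rewritten to a reduced one by the rules $\square\square\mapsto\square$ and $\square{\bigcirc}\mapsto\square\triangle$, and this does not change the state it reaches.

\begin{lemma}\label{lem:plan}
\
\begin{enumerate}
\item[(i)] Distinct reduced sequences reach distinct states of the free skeleton.
\item[(ii)] A behaviour is lawful iff it is generated by a plan on the free skeleton.
\item[(iii)] Every lawful and bounded behaviour is generated by a plan on a finite skeleton.
\end{enumerate}
\end{lemma}

\begin{proof}
[First point] A reduced sequence consists of pieces $\triangle$, $\bigcirc$ and $\square\triangle$, possibly followed by one $\square$. Suppose that it reaches $(y,x_m)$, where $x_0=e$ and $x_{i+1}=y_i*x_i$. Then it has $m$ pieces. The piece applied at $x_i$ is $\square\triangle$ if $x_i\in y_i$, it is $\bigcirc$ if $x_i\in y\setminus y_i$, and it is $\triangle$ if $x_i\notin y$. The final $\square$ is present iff $x_m\in y$. So the state determines the sequence.

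[Second point, $\Leftarrow$] F2, F3, N1--N4, S1 and S2 are read off from the transitions. N5 and N6 follow from $S_{aa}=X$ and $S_{ab}=S_{ba}$. F1 follows from closedness, and so does F4, because from any state $(y,z)$ the sequences $\square\triangle^j$ and $\bigcirc\triangle^j$ lead to the two ends of an arrow. This is the arrow $p_j\to q_j$ of $B_{y\cup\{z\}}$ if $z\notin y$, and an arrow along a chain of $B_y$ if $z\in y$.

[Second point, $\Rightarrow$] Let $\beta$ be lawful. By S1, S2 and (i), sequences that reach the same state are related by $\sim$. We may therefore speak of the atoms that hold, according to $\beta$, at a state.

The states with node $e$ are $r_e=(\emptyset,e)$ and $r_e\square$. For a node $x=y*x'$, put $r=(y,x')$ and $r_x=r\triangle$. The states with node $x$ are then $r\triangle$, $r\bigcirc$, $r\triangle\square$ and $r{\bigcirc}\square$. By F2 and F3, the truth of $f_a$ thus depends only on the node. Let $U_{af}$ be the set of nodes at which it holds. This set is closed, by F1 along the chains and by F4 at the states $(y^-,z)$.

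Let $\mathcal N$ be the set of links that hold at $r_e$. Put $x\in S_{ab}$ iff both $N_{ab}$ and $N_{ba}$ hold at $r_x\square$. Then $S_{ab}=S_{ba}$, and $S_{aa}=X$ by N5. We claim that, for every state $r'$ with node $x$,
\begin{equation}\label{eq:link}
N_{ab}\text{ holds at }r'\square\quad\text{iff}\quad N_{ab}\text{ holds at }r'\text{ or }x\in S_{ab}.
\end{equation}
For $r'=r_x$, this follows from N1 and N6. For $r'=r\bigcirc$, the law N4 says that $N_{ab}$ holds at $r'\square$ iff it holds at $r\square$ or at $r_x\square$. By N3 and the first case, this means that it holds at $r'$, or it holds at $r_x$, or $x\in S_{ab}$. The second alternative implies the first, by N1--N3, so \eqref{eq:link} follows. In the remaining cases $r'=r''\square$ for a state $r''$ already treated. Then $r'\square=r'$, and $x\in S_{ab}$ implies that $N_{ab}$ holds at $r'$. This proves the claim.

By N2, N3 and \eqref{eq:link}, induction on sequences shows that $N_{ab}$ holds at $(y,x)$ iff $(a,b)\in\mathcal N$ or $y\cap S_{ab}\ne\emptyset$. So the plan generates $\beta$.

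[Third point] Take the plan just constructed. The relation $\sim$ and idleness are well defined on free states. Moreover, $\sim$ is preserved by every operator, and so idleness is invariant under $\sim$. Let $H$ be the set of idle states. By the definition of idleness, each transition of $\Sigma_H$ agrees up to $\sim$ with the corresponding free transition. By induction, the states that a sequence $s$ reaches in the two skeletons are related by $\sim$.

Restrict all entries to the nodes of $\Sigma_H$. The atoms that hold at the state reached by $s$ are still those in $\beta(s)$. The restricted sets $U_{af}$ are closed in $\Sigma_H$, again by F1 and F4. Finally, the depth of the node reached by $s$ in $\Sigma_H$ is the number of prefixes $t\triangle$ or $t\bigcirc$ of $s$ with $t$ not idle, and this is bounded. Since the record of a state contains only its node and ancestors of that node, there are finitely many states at each depth. Hence $\Sigma_H$ is finite.
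\end{proof}

An agent can only count the influencers who have a feature, whereas a plan may prescribe any closed set. The next two lemmas show that counting is enough. The reason is that the blocks are glued together along single arrows.

\begin{lemma}\label{lem:order}
Let $U\ne X$ be a closed set in a finite skeleton. The set $Z=X\setminus U$ can be listed as $z_1,\dots,z_k$ so that:
\begin{enumerate}
\item[(i)] each set $U_i=U\cup\{z_i,\dots,z_k\}$ is closed;
\item[(ii)] for every block $B_y$, the nodes $x\in B_y\cap Z$ with $\delta(y,x)\in U$ come after all other nodes of $B_y\cap Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first order a single block $B_y$. Each of its chains increases in depth until it becomes constant. If $p_0=q_0$, the chains coincide. Otherwise they are disjoint: the $q$-chain starts at $y^-*z$, while the $p$-chain either stays at $z$ or passes to the different child $y*z$. List the nodes of the $p$-chain in order, followed by those of the $q$-chain if it is distinct. No arrow of $B_y$ points backwards in this list.

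The map $\delta(y,\cdot)$ sends arrows of $B_y$ to arrows of $B_y$. Since $U$ is closed, no arrow of $B_y$ leaves the set $\{x\in B_y:\delta(y,x)\in U\}$. Move this set to the end of the list, keeping its internal order, and then delete the nodes of $U$. This gives a linear order on $B_y\cap Z$ that satisfies (ii) and in which no arrow of $B_y$ points backwards.

Now merge these orders, taking the records in order of increasing size. Suppose that the orders of the earlier blocks have a common linear extension, and consider $y\ne\emptyset$. A node of $B_y$ other than $p_0$ and $q_0$ has the form $y*x$. Every state with such a node has a record that includes $y$, so the node lies in no earlier block. The old order and the new one therefore share at most $p_0$ and $q_0$. If these are distinct and both in $Z$, then $p_0$ precedes $q_0$ in both orders, because $p_0\to q_0$ is an arrow of $B_{y^-}$ as well as of $B_y$. Two linear orders that agree on their common elements have a common linear extension, so the merging can continue.

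The final order satisfies (ii). No arrow within $Z$ points backwards in it, which gives (i).
\end{proof}

\begin{lemma}\label{lem:gate}
With the notation of Lemma~\ref{lem:order}:
\begin{enumerate}
\item[(i)] for every $T\subseteq Z$ there are integers $c_1,\dots,c_k$ with $[x\in T]=\sum_ic_i[x\in U_i]$ for all $x\in Z$;
\item[(ii)] there are a finite list of sets $T_j\subseteq Z$, signs $\varepsilon_j=\pm1$ and an integer $\theta$ such that, for every state $(y,x)$ with $x\in Z$,
\begin{equation}\label{eq:gate}
\delta(y,x)\in U\quad\text{iff}\quad\sum_{i=1}^k[x\in U_i]+\sum_j\varepsilon_j[y\cap T_j\ne\emptyset]\ge\theta.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On $Z$ we have $[x=z_k]=[x\in U_k]$, and $[x=z_i]=[x\in U_i]-[x\in U_{i+1}]$ for $i<k$. This gives (i).

The first sum in \eqref{eq:gate} is the position of $x$ in the list. By Lemma~\ref{lem:order}(ii), each record $y$ has an integer $t(y)$ such that, for $x\in B_y\cap Z$, we have $\delta(y,x)\in U$ iff this position is at least $t(y)$. By Observation~\ref{obs:record}, only records $y\subseteq Z$ matter. Put $t(y)=0$ on the other subsets of $Z$.

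The inclusion matrix of the subsets of $Z$ is unitriangular. So $-t$ is an integer combination of the functions
\[y\mapsto[y\subseteq Z\setminus T]=1-[y\cap T\ne\emptyset],\qquad T\subseteq Z.\]
Repeating sets as needed, we get $-t(y)=-\theta+\sum_j\varepsilon_j[y\cap T_j\ne\emptyset]$, which gives (ii).
\end{proof}

We turn to the second stage, in which each entry of a plan is given a cause.

\begin{definition}[Explained entry]
Fix $\tau$ and a plan on a finite skeleton. The \emph{agreement} $\mathrm{ag}_{ab}(x)$ is the number of features $f$ with $[x\in U_{af}]=[x\in U_{bf}]$. The \emph{pressure} on $a$ to adopt $f$ is
\[\mathrm{pr}_{af}(y,x)=\sum_{b\,:\,N_{ba}\text{ holds at }(y,x)}\bigl([x\in U_{bf}]-\tau\bigr).\]
\begin{itemize}
\item An entry $S_{ab}$ is \emph{explained} if there is an integer $\theta_{ab}$ such that, for all $x\in X$, we have $x\in S_{ab}$ iff $\mathrm{ag}_{ab}(x)\ge\theta_{ab}$.
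\item An entry $U_{af}$ is \emph{explained} if there is an integer $\theta_{af}$ such that, for all states $(y,x)$ with $x\notin U_{af}$, we have $\delta(y,x)\in U_{af}$ iff $\mathrm{pr}_{af}(y,x)\ge\theta_{af}$.
\end{itemize}
\end{definition}

Entries equal to $\emptyset$ or $X$ are always explained, by a very large or very small threshold. We explain the others by adding agents and features, whose own entries then need explaining. This regress ends because each $U_i$ is strictly larger than $U$.

\begin{lemma}\label{lem:explain}
Let $0<\tau<1$ be rational. Every plan on a finite skeleton can be extended, by finitely many agents and features, to a plan in which all entries are explained. The original entries, and the initial links between original agents, are unchanged.
\end{lemma}

\begin{proof}
We describe two steps, each of which keeps explained entries explained. In each step, $\A$ and $\F$ denote the sets just before that step.

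[Step A: explaining a similarity.] Suppose that $a\ne b$ and
\[S_{ab}=\Bigl\{x\in X:\sum_ic_i[x\in W_i]\ge1\Bigr\}\]
for closed sets $W_i$ and integers $c_i$. For each $i$, add $2|\F||c_i|$ features. Their entry at $a$ is $W_i$. Their entry at $b$ is $X$ if $c_i>0$, and $\emptyset$ if $c_i<0$. Every other agent has entry $X$ for half of them and $\emptyset$ for the other half.

The agreement of $a$ and $b$ increases by $2|\F|\sum_ic_i[x\in W_i]$ plus a constant. Their old agreement lies between $0$ and $|\F|$, so $S_{ab}$ is now explained. At every node, $a$ agrees with any third agent on exactly half of the new features. Thus all other agreements increase by constants. Pressures for old features do not change. The only new entries that can be unexplained are feature entries equal to some $W_i$.

[Step B: explaining an adoption.] Let $U=U_{af}\ne X$, and take $Z$, $U_i$, $T_j$, $\varepsilon_j$ and $\theta$ from Lemmas~\ref{lem:order} and~\ref{lem:gate}. Put $K=2|\A|+1$. Choose an integer $\ell$ such that $\tau\ell$ is an integer and $K\le\tau\ell\le\ell-K$. Add the following groups of $\ell$ agents each.
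\begin{itemize}
\item For each $i$, add a group whose members all have an initial link to $a$. For $f$, exactly $\tau\ell$ members receive entry $X$, another $K$ receive entry $U_i$, and the rest receive $\emptyset$.
\item For each $j$, add a group without initial links. For $f$, exactly $\tau\ell+\varepsilon_jK$ members receive entry $X$ and the rest receive $\emptyset$. Each member $b$ receives $S_{ab}=\{x\in X:\sum_ic_i[x\in U_i]\ge1\}$, with the $c_i$ given by Lemma~\ref{lem:gate}(i) for $T_j$. Thus $S_{ab}\cap Z=T_j$.
\end{itemize}
For every feature other than $f$, exactly $\tau\ell$ members of each group receive entry $X$ and the rest receive $\emptyset$. All remaining new entries $S_{bc}$ with $b\ne c$ are empty, and there are no further initial links.

At any state, either all or none of the members of a group influence $a$, and they influence no other old agent. Each group contributes $0$ to the pressure for features other than $f$. So, among the old pressures and agreements, only $\mathrm{pr}_{af}$ changes.

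Consider a state $(y,x)$ with $x\in Z$, so that $y\subseteq Z$. The group for $i$ contributes $K[x\in U_i]$ to $\mathrm{pr}_{af}(y,x)$, and the group for $j$ contributes $K\varepsilon_j[y\cap T_j\ne\emptyset]$. The old pressure lies between $-|\A|$ and $|\A|$. By \eqref{eq:gate} and the choice of $K$, the entry $U_{af}$ is now explained by the threshold $K\theta-|\A|$.

To finish the step, apply Step~A to each new entry $S_{ab}$ of the second kind of group, with $W_i=U_i$. Afterwards, every new unexplained entry is a feature entry equal to some $U_i$. It therefore omits fewer nodes than $U$ does.

[Conclusion.] First apply Step~A to every original entry $S_{ab}$ with $a\neq b$. This is possible by Lemma~\ref{lem:gate}(i) with $U=\emptyset$. Then, for $k=|X|,\dots,1$ in turn, apply Step~B to each unexplained feature entry that omits exactly $k$ nodes. Round $k$ is finite, because the unexplained entries it creates omit fewer than $k$ nodes. After the last round, no unexplained entry is left.
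\end{proof}

It remains to make the thresholds uniform. For similarity, the restriction on $\omega$ enters through the following lemma.

\begin{lemma}\label{lem:pad}
Let $\frac12\le\omega<1$ be rational and let $P$ be a finite set. Let a rational $c_{uv}$ be given for each two-element subset $\{u,v\}$ of $P$. There are rationals $\lambda(\sigma)\ge0$, for $\sigma\in\{-1,1\}^P$, such that, for all these subsets,
\[\sum_\sigma\lambda(\sigma)\bigl([\sigma_u=\sigma_v]-\omega\bigr)=c_{uv}.\]
\end{lemma}

\begin{proof}
Let $\pi$ be the distribution that picks the all-ones vector with probability $2\omega-1$, and otherwise a uniformly random vector. It has full support, and it gives each event $\sigma_u=\sigma_v$ probability $\omega$. Put
\[\lambda(\sigma)=R\,\pi(\sigma)+2^{1-|P|}\sum_{\{u,v\}}c_{uv}\sigma_u\sigma_v,\]
where the integer $R$ is large enough to make all values non-negative. The first term contributes $0$ to each required sum. The second contributes $c_{uv}$, because $[\sigma_u=\sigma_v]=(1+\sigma_u\sigma_v)/2$, and the functions $\sigma_u\sigma_v$ are orthogonal to one another and to the constants.
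\end{proof}

The three stages now yield the characterisation.

\begin{theorem}\label{thm:real}
Let $\frac12\le\omega<1$ and $0<\tau<1$ be rational. A behaviour is realised by a model in $C^{\omega\tau}$ if and only if it is lawful and bounded.
\end{theorem}

\begin{proof}
[$\Rightarrow$] This is Lemma~\ref{lem:sound}.

[$\Leftarrow$] By Lemmas~\ref{lem:plan}(iii) and~\ref{lem:explain}, it suffices to realise the behaviour generated by a plan over $\A,\F$, on a finite skeleton, whose entries are all explained. Let $\theta_{ab}$ and $\theta_{af}$ be its thresholds.

Take a new symbol $o$ and put $\theta_{ao}=|\F|+1$ for all $a\in\A$. Apply Lemma~\ref{lem:pad} to $P=\A\cup\{o\}$ and $c_{uv}=\omega|\F|-\theta_{uv}$. Let $m$ be a positive integer such that all $m\lambda(\sigma)$ are integers. Choose an integer $\ell$ such that $\tau\ell$ is an integer, $\tau\ell>|\A|$, and $0\le\tau\ell-\theta_{af}\le\ell$ for all $a$ and $f$. We define a model $M\in C^{\omega\tau}$.

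Its features are $m$ copies of each $f\in\F$, one of which is $f$ itself, together with $m\lambda(\sigma)$ \emph{padding} features for each $\sigma$. The copies of a feature start with the same holders, so they have the same holders after any updates. The agents of $M$ are as follows.
\begin{itemize}
\item There are the agents of $\A$, with the initial links of the plan. Agent $a$ has the copies of $f$ iff $e\in U_{af}$. It has the padding features for $\sigma$ iff $\sigma_a\ne\sigma_o$.
\item For each $a\in\A$ there is a group $G_a$ of $\ell$ agents, all of whom influence $a$. Exactly $\tau\ell-\theta_{af}$ of them have the copies of $f$. None has a padding feature.
\item There is a group $G$ of agents without features, with $\tau|G|>|\A|(\ell+1)$. Each of them influences every agent outside $\A$.
\end{itemize}
There are no other links. We show by induction that, if $s$ reaches the state $(y,x)$, then in $M_s$:
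\begin{enumerate}
\item[(a)] an agent $a\in\A$ has the copies of $f$ iff $x\in U_{af}$;
\item[(b)] the influencers of $a\in\A$ are the members of $G_a$ and the agents $b\in\A$ such that $N_{ba}$ holds at $(y,x)$;
\item[(c)] the holders of padding features, and the features of agents outside $\A$, are as in $M$.
\end{enumerate}
This holds for the empty sequence. Assume that it holds for $s$.

[Diffusion.] An agent outside $\A$ has at least $|G|$ influencers, and at most $|\A|(\ell+1)$ of them have any feature. So it adopts nothing. An agent $a\in\A$ has at least $\ell$ influencers, and at most $|\A|$ of them have a padding feature. So it adopts no padding feature. For $f\in\F$, the sum of $[b\text{ has }f]-\tau$ over all influencers $b$ of $a$ equals $\mathrm{pr}_{af}(y,x)-\theta_{af}$. If $x\notin U_{af}$, then $a$ adopts $f$ iff this sum is non-negative, that is, iff $\delta(y,x)\in U_{af}$. If $x\in U_{af}$, then $a$ keeps $f$, and $\delta(y,x)\in U_{af}$ by closedness. Thus diffusion preserves (c) and yields (a) for the node $\delta(y,x)$.

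[Links.] Two agents are similar iff the sum of $[\text{they agree on }g]-\omega$ over all features $g$ of $M$ is non-negative. For distinct $a,b\in\A$, this sum is
\[m\bigl(\mathrm{ag}_{ab}(x)-\omega|\F|+c_{ab}\bigr)=m\bigl(\mathrm{ag}_{ab}(x)-\theta_{ab}\bigr).\]
So $a$ and $b$ are similar iff $x\in S_{ab}$, and this is also true when $a=b$. An agent outside $\A$ agrees with $a\in\A$ on the padding features for $\sigma$ iff $\sigma_a=\sigma_o$. For such a pair, the sum is at most $m(|\F|-\theta_{ao})<0$. Thus the link update yields (b) for the record $y\cup\{x\}$.

Both computations were made in $M_s$, so they cover $\bigcirc$ as well as $\triangle$ and $\square$. This completes the induction. By (a) and (b), $M$ realises the behaviour generated by the plan.
\end{proof}

In other words, any one pair of thresholds in this range can imitate all others. Every model, whatever its thresholds, sits inside a model with $\omega=\tau=\frac12$ in which it responds in the same way to every sequence of updates.

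\section{Completeness and indefinability of synchronous operators}\label{sec:cons}

To apply Theorem~\ref{thm:real} to formulas, we need a supply of bounded behaviours. Let $X_{>m}$ be the set of nodes of depth greater than $m$ in the free skeleton. There, every arrow between distinct nodes increases the depth by one. Hence $X_{>m}$ is closed, and so is $X_{>m}\cup\{x\}$ for every $x$ of depth $m$.

\begin{observation}\label{obs:trunc}
A plan on the free skeleton whose entries all include $X_{>m}$ generates a bounded behaviour. Adding $X_{>m}$ to all entries of a plan does not change its behaviour on sequences of length at most $m$.
\end{observation}

Indeed, from a state with node in $X_{>m}$ onwards, all feature atoms hold, and a link holds iff it already did or a further $\square$ or $\bigcirc$ has been applied. Such states are therefore idle. Sequences of length at most $m$ never reach them.

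For small similarity thresholds, the situation is the opposite of that in Theorem~\ref{thm:real}. The next proof uses the standard Fourier formula for noise stability \cite[Ch.~2]{odonnell}. The value $\frac12$ plays the same role as in Plotkin's bound for binary codes \cite{plotkin}.

\begin{proposition}\label{prop:small}
Let $\omega<\frac12$ and $\omega<\omega'$ be similarity thresholds. There is a formula that is valid on every class $C^{\omega\tau}$ and on no class $C^{\omega'\tau'}$.
\end{proposition}

\begin{proof}
Choose $\eta$ with $\max(\frac12,1-\omega')<\eta<1-\omega$. Draw $u$ uniformly from $\{-1,1\}^n$, and obtain $v$ by flipping each coordinate of $u$ independently with probability $\eta$. Let $E$ be the set of pairs that differ in more than $(1-\omega')n$ coordinates. By the law of large numbers, we can fix $n$ such that $(1-\omega)\Pr[(u,v)\in E]>\eta$. Name one agent for each vector, and let
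\[\chi=\bigvee_{(u,v)\in E}\square N_{uv}.\]
Take the model without links that has one feature per coordinate, held by the vectors with a $1$ in that coordinate. With threshold $\omega'$, no pair in $E$ is similar, so $\chi$ is false.

Suppose that $\chi$ is false in a model with threshold $\omega$. Then each pair in $E$ disagrees on more than a proportion $1-\omega$ of all features. By averaging, some feature, viewed as a function $h:\{-1,1\}^n\to\{-1,1\}$, satisfies $\Pr[h(u)\ne h(v)]>\eta$. However, $-1<1-2\eta<0$ and $\sum_I\hat h(I)^2=1$, so
\[1-2\Pr[h(u)\ne h(v)]=\sum_{I\subseteq\{1,\dots,n\}}\hat h(I)^2(1-2\eta)^{|I|}\ge1-2\eta.\]
This is a contradiction.
\end{proof}

The remaining ingredient is a routine canonical construction, given in the Appendix.

\begin{lemma}\label{lem:canon}
A formula is a theorem of $\Lh$ iff it holds at the empty sequence in every lawful behaviour whose vocabulary includes its own.
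\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Soundness follows from Lemmas~\ref{lem:sound} and~\ref{lem:canon}.

Let $\frac12\le\omega<1$ and $\tau<1$, and let $\varphi$ be a non-theorem of modal depth $m$. By Lemmas~\ref{lem:canon} and~\ref{lem:plan}(ii), it fails in the behaviour generated by a plan on the free skeleton. By Observation~\ref{obs:trunc}, we may take this behaviour to be bounded. By Theorem~\ref{thm:real}, $\varphi$ fails in a model of $C^{\omega\tau}$.

For all other thresholds, we exhibit a valid non-theorem.

[Case 1: $\tau=1$.] After $\square$ each agent influences itself, so $\square\triangle f_a\to f_a$ is valid. It fails in any plan with $U_{af}=X_{>0}$.

[Case 2: $\omega=1$.] For $a\ne b$, the formula $(\neg N_{ab}\wedge\square N_{ab})\to(f_a\leftrightarrow f_b)$ is valid. It fails in any plan with $\mathcal N=\emptyset$, $S_{ab}=U_{af}=X$ and $U_{bf}=\emptyset$.

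[Case 3: $\omega<\frac12$.] Proposition~\ref{prop:small}, with $\omega'=\frac12$, gives a valid formula that fails in some other model. By soundness, it is not a theorem.
\end{proof}

Although validity ranges over models of unbounded size, it is no harder to decide than in propositional logic. The proof is in the Appendix.

\begin{proposition}\label{prop:conp}
Theoremhood in $\Lh$ is coNP-complete.
\end{proposition}

We can now return to expressivity. Call $\varphi$ and $\psi$ \emph{equivalent} if $\Lh$ proves $\varphi\leftrightarrow\psi$. By Theorem~\ref{thm:complete}, this is equivalence on all models, and also on any single $C^{\omega\tau}$ with $\frac12\le\omega<1$ and $\tau<1$. For $O\subseteq D$, let $\mathcal L_O$ be the set of formulas whose operators lie in $O$. Write $\mathcal L_O\preceq\mathcal L_{O'}$ if each formula of $\mathcal L_O$ is equivalent to one of $\mathcal L_{O'}$.

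\begin{theorem}\label{thm:expr}
\
\begin{enumerate}
\item[(i)] For $m\ge1$, the formula $\bigcirc^m\triangle f_a$ is not equivalent to any formula in which each atom lies in the scope of fewer than $m$ occurrences of $\bigcirc$.
\item[(ii)] $\mathcal L_O\preceq\mathcal L_{O'}$ iff either $O\subseteq O'$, or $O=\{\square\}$ and ${\bigcirc}\in O'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t$ reach a node $x$ of depth $n$ in the free skeleton, and suppose that $tf_a$ is equivalent to $\psi$. Consider two plans over the vocabulary of these formulas, without initial links and with all entries other than $U_{af}$ equal to $X$. In one plan $U_{af}=X_{>n}$, and in the other $U_{af}=X_{>n}\cup\{x\}$. Their behaviours are lawful and differ exactly on $f_a$ at the sequences that reach $x$. So they disagree on $tf_a$, and hence on $\psi$. It follows that the operators above some occurrence of $f_a$ in $\psi$ form a sequence that reaches $x$.

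[First point] The sequence $\bigcirc^m\triangle$ reaches $x_{m+1}$, where $x_0=e$ and $x_{i+1}=\{x_0,\dots,x_{i-1}\}*x_i$. Take any sequence that reaches $x_{m+1}$, and let $i<m$. The node $x_i$ is not in the record just before the step from $x_i$ to $x_{i+1}$, but it is in the record just before the step from $x_{i+1}$ to $x_{i+2}$. Only the current node is ever added to the record, so the first of these steps is a $\bigcirc$. The sequence thus contains at least $m$ occurrences of $\bigcirc$.

[Second point, $\Leftarrow$] Only the case $O=\{\square\}$ needs proof. Push the operators down to the atoms. For $j\ge1$, the formula $\square^jf_a$ is equivalent to $f_a$, and $\square^jN_{ab}$ is equivalent to $\bigcirc N_{ab}$.

[Second point, $\Rightarrow$] Assume that $\mathcal L_O\preceq\mathcal L_{O'}$.
\begin{itemize}
\item If ${\bigcirc}\in O$, then ${\bigcirc}\in O'$ by (i), since ${\bigcirc}{\bigcirc}f_a$ is equivalent to $\bigcirc\triangle f_a$.
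\item If $\triangle\in O$, take $t=\triangle\triangle$. Every sequence that reaches its node $\emptyset*(\emptyset*e)$ starts with $\triangle$. So $\triangle\in O'$.
\item If $O$ contains $\square$ and another operator $d$, take $t=\square d$. Every sequence that reaches its node $\{e\}*e$ starts with $\square$. So $\square\in O'$.
\item If $O=\{\square\}$, take $a\ne b$ and two plans without initial links that differ only in having $S_{ab}=\emptyset$ or $S_{ab}=X$. They disagree on $\square N_{ab}$ and agree on $\mathcal L_{\{\triangle\}}$. So $O'$ contains $\square$ or $\bigcirc$.\qedhere
\end{itemize}
\end{proof}

The two plans used for (i) generate bounded behaviours, so they are realised by finite models. For $m=1$, the observed parts of these models coincide after \emph{every} asynchronous sequence, and yet differ after two synchronous updates. No amount of asynchronous experimentation on the observed part distinguishes them.

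Our results also bear on equality of whole models. In \cite{bc}, a set $S_1$ of sequences is \emph{replaceable} with a set $S_2$ on $M$ if every $s\in S_1$ has some $t\in S_2$ with $M_s=M_t$. By Lemma~\ref{lem:plan}(i), each sequence has a unique reduced form. The irreplaceability theorem \cite[Theorem~2]{bc} is then a special case of the following.

\begin{proposition}
Let $\frac12\le\omega<1$ and $\tau<1$. A set $S_1$ is replaceable with $S_2$ on all models of $C^{\omega\tau}$ iff each sequence in $S_1$ has the same reduced form as some sequence in $S_2$.
\end{proposition}

\begin{proof}
[$\Leftarrow$] By S1 and S2, reducing a sequence does not change the resulting model.

[$\Rightarrow$] Let $s\in S_1$ reach the free state $(y,x)$, with $x$ of depth $m$. Take a plan without initial links in which $U_{af}=X_{>m}\cup\{x\}$ and $U_{ag}=X_{>m}$. For each of the finitely many nodes $z$ of depth at most $m$, include an agent $b_z$ with $S_{ab_z}=X_{>m}\cup\{z\}$. Let all other entries be $X$. By Observation~\ref{obs:trunc} and Theorem~\ref{thm:real}, some $M\in C^{\omega\tau}$ realises its behaviour.

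Let $t\in S_2$ satisfy $M_t=M_s$. Then $M_t\models f_a\wedge\neg g_a$, so $t$ reaches the node $x$. The atoms $N_{ab_z}$ then show that it reaches the record $y$. By Lemma~\ref{lem:plan}(i), $s$ and $t$ have the same reduced form.
\end{proof}

\section{Conclusion}

We have determined what can be observed of monotonic diffusion and link formation in the presence of hidden agents and features. For $\frac12\le\omega<1$ and $\tau<1$, the observable behaviours are exactly the lawful and bounded ones (Theorem~\ref{thm:real}). These thresholds share a single logic, and all other thresholds validate strictly more (Theorem~\ref{thm:complete}). In this logic, the synchronous operator cannot be defined from the asynchronous ones (Theorem~\ref{thm:expr}).

Three questions remain open. First, we have not axiomatised the validities for the other thresholds. By Proposition~\ref{prop:small}, each $\omega<\frac12$ needs a logic of its own. Second, our construction is wasteful, and we do not know how many hidden agents and features are needed to satisfy a formula of a given length. Third, one could hide only agents, or only features. One of the two steps of Lemma~\ref{lem:explain} is then unavailable, and a different construction is needed.

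\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:canon}}

\begin{proof}
[$\Rightarrow$] Take a derivation and a lawful behaviour that covers the vocabulary of its conclusion. Extend the behaviour to the finitely many names in the derivation by making every new atom true at every sequence. The extension is lawful. Indeed, each F-law or N-law concerns a single feature atom, or a pair $N_{ab},N_{ba}$ whose members are both old or both new. The laws S1 and S2 amount to $s\square\square\sim s\square$ and $s\square{\bigcirc}\sim s\square\triangle$, and constant atoms do not affect these. By induction, every line of the derivation holds at every sequence.

[$\Leftarrow$] Let $\varphi$ be a non-theorem, and let $\Gamma$ be a maximal consistent set containing $\neg\varphi$. Choose non-empty finite sets $\A,\F$ that cover $\varphi$, and put
\[\beta(s)=\{\alpha\in\Phi(\A,\F):s\alpha\in\Gamma\}.\]
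By necessitation and the two distribution axioms, $\Lh$ proves $s\neg\psi\leftrightarrow\neg s\psi$ and $s(\psi\wedge\chi)\leftrightarrow(s\psi\wedge s\chi)$ for every $s$. Induction on $\psi$, for all $s$ simultaneously, then shows that $\psi$ holds at $s$ iff $s\psi\in\Gamma$. If $\psi$ is a law, then $s\psi\in\Gamma$ by necessitation. So $\beta$ is lawful, and $\varphi$ fails at its empty sequence.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:conp}}

\begin{proof}
Every assignment to finitely many atoms occurs in a model. So a formula without operators is a theorem iff it is a tautology, which gives hardness.

For membership, write $\varphi$ as a Boolean combination of at most $|\varphi|$ formulas $s\alpha$, with $\alpha$ atomic and $|s|\le|\varphi|$. By Lemmas~\ref{lem:canon} and~\ref{lem:plan}(ii), $\varphi$ is a non-theorem iff some falsifying assignment to these formulas comes from a plan on the free skeleton. We guess the assignment and verify this. Nodes are stored as terms with shared subterms, so they can be built and compared in polynomial time.

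For the link atoms, guess the initial links and the restrictions of the sets $S_{ab}$ to the polynomially many nodes in the relevant records. For the feature atoms, a suitable closed set $U_{af}$ exists iff no path of arrows, possibly of length zero, leads from a node required to be in it to a node required to be outside it. It remains to show that such paths can be found in polynomial time.

Given $s$, let $Y$ be the set of records reached by its prefixes. This set is closed under $y\mapsto y^-$. Let $R$ be the set of nodes of depth at most $|s|$ in the blocks $B_y$ with $y\in Y$. It contains the node reached by $s$ and has at most $2(|s|+1)^2$ members.

Every node of $R$ other than $e$ has the form $y*x$ with $y\in Y$. This follows by induction on the size of the record of its block, because the nodes $p_0,q_0$ of $B_y$ lie in $B_{y^-}$. Moreover, every arrow into $y*x$ from a different node is an arrow of $B_y$. This is immediate except for the arrow $p_0\to q_0$ of a block, and that arrow leads from $x$ to $y*x$, so it also lies along a chain of $B_y$. Since arrows never decrease depth, every path that ends in $R$ stays in $R$ and uses only arrows of the blocks $B_y$ with $y\in Y$. The test is therefore a reachability problem in a graph of polynomial size.
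\end{proof}

\end{document}
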